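# Positivity and the Separation Rate of Kernel Stein Discrepancy Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein discrepancy test and its Nyström acceleration detect alternatives of smoothness $\theta$ at $\chi^2$-separation $n^{-2\theta/(2\theta+1)}$. This rate has been taken to be exact for all $\theta>0$. We show that it is not exact for a Gaussian target with a Gaussian kernel, because every perturbation that would attain it makes the density negative. For bandwidth $\ell$ and almost every covariance matrix, the exponent is sharp if and only if $\theta\ge\tanh(\tau)/(2\tau)$, where $\sinh\tau=\ell/(2\sigma)$ and $\sigma^2$ is the smallest eigenvalue of the covariance. Below this threshold both tests are consistent at a polynomially smaller separation. The exponent never exceeds $4\theta/(4\theta+1)$. As $\theta\to0$, it exceeds the known one by an explicit factor, which tends to $1.79\ldots$ for wide kernels. For Matérn and inverse multiquadric kernels, the known rate is exact for all $\theta\le1/2$.

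## 1 Introduction

A goodness-of-fit test decides, from $n$ observations of an unknown distribution $P$, whether $P$ equals a given target $P_0$. Tests built on the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) need the target only up to normalization, and the Nyström method makes them subquadratic (Kalinke et al., 2025). Their power is described by a separation rate: the smallest $\chi^2$-divergence detected uniformly over alternatives of smoothness $\theta$.

The rate $n^{-2\theta/(2\theta+1)}$ recurs in this literature. For the maximum mean discrepancy (MMD) test, Balasubramanian et al. (2021) obtained it at $\theta=1/2$. Hagrass et al. (2024a, Theorem 1) proved it for bounded kernels, with a matching lower bound if $\theta\ge1/2$ or the eigenfunctions are uniformly bounded. For KSD, Hagrass et al. (2024b, Theorem 7) proved the lower bound if $\theta>1$ or the eigenfunctions are uniformly bounded.

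Kalinke, Szabó and Sriperumbudur (2026; KSS below) prove the upper bound for every $\theta>0$, for both the quadratic-time and the Nyström test. They stress that bounded eigenfunctions are unrealistic for Stein kernels, and in their Section 4.1 they read the two bounds together as giving the exact rate. Later work treats KSD estimation (Cribeiro-Ramallo et al., 2026; Gogolashvili, 2026) and regularized tests (Hagrass and Sriperumbudur, 2026). To our knowledge, sharpness for $\theta\le1$ has remained open.

The known lower bounds perturb the target along an eigenfunction. If the eigenfunction is large, the perturbed density can be negative. We show that this is a real obstruction, which no other perturbation avoids. Our **contributions** concern Gaussian targets.

1. For the Gaussian kernel, we find the critical smoothness $\theta_*<1/2$. The exponent of KSS is sharp for $\theta\ge\theta_*$. For $\theta<\theta_*$ it can be strictly improved, in dimension one and for almost every covariance in any dimension.
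2. We bound the improvement for every $\theta$ and determine it exactly as $\theta\to0$.
3. For Matérn and inverse multiquadric (IMQ) kernels, we prove the matching lower bound for all $\theta\le1/2$.

| Kernel | Smoothness | Separation exponent | Result |
|---|---|---|---|
| Gaussian | $\theta\ge\theta_*$ | $=2\theta/(2\theta+1)$ | Theorem 2(i) |
| Gaussian | $\theta<\theta_*$, generic covariance | $>2\theta/(2\theta+1)$ | Theorem 2(ii) |
| Gaussian | $\theta\to0$ | $\sim2\rho\theta$, with $\rho$ explicit | Theorem 4 |
| Matérn, IMQ | $\theta\le1/2$ | $=2\theta/(2\theta+1)$ | Proposition 6 |

*Table 1: Main results.*

Sections 2 and 3 fix notation and describe the tests. Section 4 states the results and Section 5 proves them. The appendices contain auxiliary lemmas and the classical facts we use.

## 2 Notations

Constants $c,C>0$ may change from line to line. They may depend on the target, the kernel and parameters held fixed, but not on $n$, $N$, $j$ or the alternative. *Exponentially small* means $O(e^{-cN})$. The norm of $L^2(P_0)$ is $\|\cdot\|$, and *centered* means having $P_0$-mean zero.

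Let $h_j$ be the orthonormal Hermite functions, and $h_\nu(y)=\prod_ih_{\nu_i}(y_i)$ for $\nu\in\mathbb N_0^d$. Given $\tau\in(0,\infty)^d$, define for $g\in L^2(\mathbb R^d)$
$$\|g\|_{(s)}^2=\sum_\nu e^{2s\,\tau\cdot\nu}|\langle g,h_\nu\rangle|^2 .$$
This is log-convex in $s$, and $\|\cdot\|_{(0)}$ is the $L^2(\mathbb R^d)$-norm. For $z=q+\mathrm ip\in\mathbb C^d$, put $E(z)=\frac12\sum_i\tau_i|z_i|^2$. The normalized Bargmann transform (Folland, 1989, Chapter 1) is
$$Vg(z)=e^{-|z|^2/4}\sum_\nu\frac{\langle g,h_\nu\rangle z^\nu}{\sqrt{2^{|\nu|}\nu!}}=\pi^{-d/4}e^{-\mathrm iq\cdot p/2}\int g(y)\,e^{-|y-q|^2/2+\mathrm ip\cdot y}\,dy. \tag{1}$$

Consider functions $f_N$ indexed by a sequence of reals $N\to\infty$. We call $\zeta\in\mathbb C^d$ **active** for $(f_N)$ if, along a subsequence, there are $z_N$ with $z_N/\sqrt N\to\zeta$ and $|Vf_N(z_N)|\ge e^{-o(N)}$.

## 3 Background

### 3.1 Kernel Stein Discrepancy

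The target $P_0$ is a nondegenerate Gaussian on $\mathbb R^d$ with density $p_0$. After a translation and a rotation, it has mean zero and covariance $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\le\dots\le\sigma_d$. Except in Proposition 6, the base kernel is $k(x,\tilde x)=e^{-|x-\tilde x|^2/(2\ell^2)}$.

The Langevin–Stein operator $\mathbf f\mapsto\operatorname{div}\mathbf f+\mathbf f\cdot\nabla\log p_0$ maps $\mathcal H_k^d$ onto the reproducing kernel Hilbert space $\mathcal H_{K_0}$ of the Stein kernel $K_0$. Here $K_0(x,x)\le C(1+|x|^2)$. Let $T$ be the integral operator of $K_0$ on $L^2(P_0)$, and put
$$D(u)=\|T^{1/2}u\|,\qquad M(u)=\Big\|\int k(\cdot,x)u(x)\,dP_0(x)\Big\|_{\mathcal H_k}.$$
For $u_P=dP/dP_0-1$, these are the KSD and the MMD between $P$ and $P_0$. For smooth $u$ with derivatives of polynomial growth, integration by parts gives
$$D(u)^2=\sum_iM(\partial_{x_i}u)^2. \tag{2}$$

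Define
$$\tau_i=\operatorname{arsinh}\frac{\ell}{2\sigma_i},\qquad t_i=\tanh\tau_i,\qquad y_i=\frac{x_i}{\sigma_i\sqrt{2t_i}}.$$
In the coordinates $y$, the target has density $w^2$, where $w(y)=C\exp(-\frac12\sum_it_iy_i^2)$. Mehler's formula (B.1) reads $w(y)k(x,\tilde x)w(\tilde y)=C\sum_\nu e^{-2\tau\cdot\nu}h_\nu(y)h_\nu(\tilde y)$. Therefore
$$\|u\|=\|uw\|_{(0)},\qquad M(u)=C\|uw\|_{(-1)}. \tag{3}$$

### 3.2 Tests and Alternatives

Given $X_1,\dots,X_n\sim P$, let $\hat\mu=\frac1n\sum_iK_0(\cdot,X_i)$. The quadratic-time test rejects when $n\|\hat\mu\|_{\mathcal H_{K_0}}^2$ exceeds a threshold. The Nyström test replaces $\hat\mu$ by $\Pi_m\hat\mu$, where $\Pi_m$ projects onto the span of the features of $m$ observations drawn uniformly with replacement.

The threshold is the $(1-\alpha)$-quantile either of the null limit $W$ of the quadratic-time statistic or of the Rademacher wild bootstrap of the statistic used. We call these the *four tests*.

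Fix $R>0$. Following KSS, let
$$\mathcal P(\theta)=\{P\ll P_0:\ u_P\in\operatorname{ran}T^\theta,\ \|T^{-\theta}u_P\|\le R\}.$$
Let $\beta_n$ be the supremum of the type II error over all $P\in\mathcal P(\theta)$ with $\chi^2(P,P_0)=\|u_P\|^2\ge\Delta_n$. By Cauchy–Schwarz,
$$\mathbb E_P|f|\le C\|f\|\quad\text{for all }P\in\mathcal P(\theta). \tag{4}$$
In particular, the moment condition in the class of KSS holds automatically with suitable constants. We do not use their sub-Gaussian assumption on the feature map.

## 4 Separation Rates under the Positivity Constraint

### 4.1 Reduction to a Modulus

Define
$$\Omega_\theta(\epsilon)=\sup\{\chi^2(P,P_0):P\in\mathcal P(\theta),\ D(u_P)^2\le\epsilon\},\qquad\kappa(\theta)=\liminf_{\epsilon\to0}\frac{\log\Omega_\theta(\epsilon)}{\log\epsilon}.$$
This modulus governs all four tests, as we prove in Section 5.1.

**Proposition 1 (Tests and the modulus).** *Let $m\ge C\log^dn$ with $C$ large enough. Each of the four tests has asymptotic level $\alpha$ and satisfies the following, also along subsequences.*

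*(i) If $\Delta_n>\Omega_\theta(L_n/n)$ for some $L_n\to\infty$, then $\beta_n\to0$.*

*(ii) If $\Delta_n<\Omega_\theta(L_n/n)$ for some $L_n\to0$, then $\liminf\beta_n\ge1-\alpha$.*

Thus the tests are consistent at $\Delta_n=n^{-a}$ for $a<\kappa(\theta)$, and are not for $a>\kappa(\theta)$. The rate of KSS comes from Hölder's inequality (their Lemma A.2), which gives
$$\Omega_\theta(\epsilon)\le C\epsilon^{2\theta/(2\theta+1)},\qquad\text{so}\qquad\kappa(\theta)\ge\frac{2\theta}{2\theta+1}. \tag{5}$$
That argument does not use the constraint $u_P\ge-1$.

### 4.2 The Critical Smoothness

Let
$$\theta_*=\frac{\tanh\tau_1}{2\tau_1}=\min_i\frac{t_i}{2\tau_i}\in\Big(0,\frac12\Big).$$
The main result is proved in Section 5.2.

**Theorem 2 (Critical smoothness).**

*(i) If $\theta\ge\theta_*$, then $\kappa(\theta)=\frac{2\theta}{2\theta+1}$. If $\theta>\theta_*$, then moreover $\Omega_\theta(\epsilon)\asymp\epsilon^{2\theta/(2\theta+1)}$ as $\epsilon\to0$.*

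*(ii) If $\theta<\theta_*$ and $\tau_1,\dots,\tau_d$ are linearly independent over $\mathbb Q$, then $\kappa(\theta)>\frac{2\theta}{2\theta+1}$. If $\theta<\theta_*/2$, this holds for every $\Sigma$.*

*(iii) If $d\ge2$ and $\sigma_1=\sigma_2$, then $\kappa(\theta)=\frac{2\theta}{2\theta+1}$ also for all $\theta\ge-\log(1-t_1)/(4\tau_1)$.*

**Remark 3.**

(a) **The standard example.** The independence condition holds for $d=1$, and for Lebesgue-almost every $\Sigma$ in any dimension. For $P_0=\mathcal N(0,1)$ and $\ell=1$, the exponent of KSS is therefore sharp exactly when $\theta\ge0.4646\ldots$.

(b) **The arithmetic condition cannot be dropped.** Let $\ell=1$ and $\theta=0.4$. By (iii), the exponent is sharp for $\Sigma=I_2$. By (ii), it is not sharp for almost every nearby $\Sigma$. As $\ell\to0$, the bound in (iii) is asymptotic to $\theta_*/2$, so the factor $1/2$ in (ii) is optimal.

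(c) **Comparison with earlier results.** The upper bounds of KSS are not contradicted. What fails is their reading as the exact rate for all $\theta$. Proposition 1(i) also holds for the U-statistic, which equals $n/(n-1)$ times the V-statistic up to $O_P(1/n)$. Hence Theorem 7 of Hagrass et al. (2024b) does not extend to all $\theta>0$ without its eigenfunction hypothesis.

(d) **Origin of the ideas.** Active points form the microsupport of analytic microlocal analysis, and Step 3 of the proof of (ii) is an elementary case of propagation of analytic singularities (Sjöstrand, 1982; Martinez, 2002). Positivity is known to stabilize other inverse problems (Donoho et al., 1992). Jung and Gao (2026) use Hermite expansions to compare divergences of Gaussian mixtures.

### 4.3 The Size of the Improvement

Let $\tau_i'=\operatorname{arsinh}\big(\ell/(\sqrt2\sigma_i)\big)$ and $t_i'=\tanh\tau_i'$. Define
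$$\frac1{\rho_i}=\frac{t_i}{\tau_i}\,\max_{0<s\le1}\frac1s\Big(\frac{2\tanh(s\tau_i')}{t_i'}-1\Big),\qquad\rho=\min_i\rho_i. \tag{6}$$
The next result is proved in Section 5.3.

**Theorem 4 (Size of the improvement).** *For every $\Sigma$ and $\ell$:*

*(i) $\kappa(\theta)\le\frac{4\theta}{4\theta+1}$ for all $\theta>0$;*

*(ii) $\displaystyle\lim_{\theta\to0}\frac{\kappa(\theta)}{2\theta/(2\theta+1)}=\rho$.*

| $\ell/\sigma$ | 1 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|
| $\theta_*$ | 0.465 | 0.282 | 0.212 | $\to0$ |
| $\rho$ | 1.08 | 1.47 | 1.56 | $\to1.79$ |

*Table 2: Rounded values for $\Sigma=\sigma^2I$. The last entry is $\min_{r>0}r/(2\tanh r-1)_+$.*

**Remark 5.**

(a) **The hardest rough alternatives.** As $\theta\to0$, the extremal alternatives in our proof consist of a small bump in the tail of $P_0$ and an oscillation in the bulk that hides the bump from the kernel.

(b) **What remains open.** We do not determine $\kappa(\theta)$ at a fixed $\theta$ below the threshold. For rationally dependent $\tau_i$, we locate the transition only within a factor of two.

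### 4.4 Matérn and Inverse Multiquadric Kernels

Now let $k$ be translation invariant with spectral density $\hat k$, where $\int(1+|\xi|^2)\hat k(\xi)\,d\xi<\infty$. Assume there is an even function $\Lambda>0$, with $\log\Lambda$ Lipschitz, such that $\hat k\ge c\Lambda$ everywhere and $\hat k\le C\Lambda$ outside the unit ball. This covers twice continuously differentiable Matérn kernels. It also covers the IMQ kernel $(a^2+|x-\tilde x|^2)^{-b}$, with $\Lambda(\xi)=(1+|\xi|)^{b-(d+1)/2}e^{-a|\xi|}$. The following is proved in Section 5.4.

**Proposition 6 (No improvement).** *For such $k$ and $0<\theta\le1/2$, we have $\Omega_\theta(\epsilon)\asymp\epsilon^{2\theta/(2\theta+1)}$. If $n^{2\theta/(2\theta+1)}\Delta_n\to0$, then $\liminf\beta_n\ge1-\alpha$ for both tests with the limiting quantile, whatever $m$ is.*

## 5 Proofs

### 5.1 Proof of Proposition 1

By Lemma A.6, with probability tending to one uniformly on $\mathcal P(\theta)$, applying $\Pi_m$ moves $\hat\mu$ and all its sign-flipped versions by at most $1/n$. The Nyström statistic and bootstrap therefore have the same asymptotics as the quadratic-time ones, which we now treat.

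(i) By (4), $\mathbb E_PK_0(X,X)\le C$. This bounds both $n\,\mathbb E\|\hat\mu-\mathbb E\hat\mu\|_{\mathcal H_{K_0}}^2$ and the mean of the bootstrap statistic. By Markov's inequality, the thresholds are uniformly $O_P(1)$. Every alternative under consideration has $nD(u_P)^2>L_n$, so $\sqrt n\|\hat\mu\|_{\mathcal H_{K_0}}\ge\sqrt{L_n}-O_P(1)$ uniformly.

(ii) Choose $P_n\in\mathcal P(\theta)$ with $\chi^2(P_n,P_0)\ge\Delta_n$ and $nD(u_{P_n})^2\le L_n$. By (5), $\|u_{P_n}\|\to0$. Hence the covariance operator of $K_0(\cdot,X)$ under $P_n$ converges in trace norm to the one under $P_0$.

Fourth moments are bounded by (4). So the empirical second-moment operator converges in probability to the same limit, in Hilbert–Schmidt norm and in trace, and thus in trace norm. By (B.5), the statistic converges in law to $W$. Its conditional bootstrap law does too, in probability. The distribution function of $W$ is continuous and strictly increasing on $[0,\infty)$, so the rejection probability tends to $\alpha$. The same argument with $P_n=P_0$ gives the level. ∎

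### 5.2 Proof of Theorem 2

**Part (i).** For odd $j$, let
$$g_j=(t_1y_1-\partial_{y_1})h_{j\mathbf e_1}=\tfrac{1+t_1}{\sqrt2}\sqrt{j+1}\,h_{(j+1)\mathbf e_1}-\tfrac{1-t_1}{\sqrt2}\sqrt j\,h_{(j-1)\mathbf e_1}.$$
Put $u_j=g_j/(w\|g_j\|_{(0)})$ and $\lambda_j=je^{-2\tau_1j}$. For polynomials $v$, integration by parts, (2) and (3) give
$$\Big|\int g_j\,vw\,dy\Big|=\Big|\int h_{j\mathbf e_1}\,w\,\partial_{y_1}v\,dy\Big|\le Ce^{\tau_1j}D(v).$$
Thus $u_j$ is centered. Together with Lemma A.2(i), this yields
$$\|u_j\|=1,\qquad\|T^{-1/2}u_j\|^2\le C/\lambda_j,\qquad D(u_j)^2\le C\lambda_j. \tag{7}$$

The function $g_j$ is even in $y_1$, and by (B.2) it is positive where $y_1^2\ge2j+1$. Elsewhere, boundedness of the Hermite functions and $t_i<1$ give $|u_j|\le Ce^{t_1j}$. Hence
$$u_j\ge-Ce^{t_1j}=-Ce^{2\theta_*\tau_1j}. \tag{8}$$

- **Case $\theta=\theta_*$.** Apply Lemma A.3 with $N=\tau_1j$ and $a=2\theta$.

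- **Case $\theta_*<\theta\le1/2$.** Interpolating in (7) gives $\|T^{-\theta}u_j\|\le C\lambda_j^{-\theta}$. By (8), for small $c$ and large $j$ there is $P\in\mathcal P(\theta)$ with $u_P=c\lambda_j^\theta u_j$. It has $\chi^2(P,P_0)=c^2\lambda_j^{2\theta}$ and $D(u_P)^2\le C\lambda_j^{2\theta+1}$. Since $\lambda_{j+2}\asymp\lambda_j$, this matches (5) for all small $\epsilon$.

- **Case $\theta>1/2$.** Apply Markov's inequality to the spectral measure of $u_j$. By (7), $T$ has an eigenvalue $\lambda\asymp\lambda_j$. A corresponding unit eigenfunction $v$ is centered and satisfies
$$|v(x)|\le\min\{\lambda^{-1/2}K_0(x,x)^{1/2},\ \lambda^{-1}\|K_0(x,\cdot)\|\}.$$
As $\|K_0(x,\cdot)\|\le Ce^{-c|x|^2}$, we get $\sup|v|\le C\sqrt{\lambda^{-1}\log(1/\lambda)}$. So $u_P=R\lambda^\theta v$ is admissible for large $j$, and we conclude as before.

**Part (ii).** Let $\theta<1/2$ and suppose $\kappa(\theta)=2\theta/(2\theta+1)$. Then, along a sequence $N\to\infty$, there are alternatives in $\mathcal P(\theta)$ with
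$$D(u_N)\le e^{-(1+2\theta)N},\qquad\|u_N\|\ge e^{-2\theta N-o(N)}.$$
Put $f_N=e^{2\theta N}u_Nw$. Lemma A.2 gives $\|f_N\|_{(-1)}\le e^{-N+o(N)}$, and $\|f_N\|_{(s')}\le Ce^{2\theta N}$ for each $s'<2\theta$. Interpolating and letting $s'\uparrow2\theta$, we obtain
$$\|f_N\|_{(s)}\le e^{sN+o(N)}\ \text{ uniformly for }|s|\le\theta,\qquad\|f_N\|_{(0)}\ge e^{-o(N)},\qquad f_N\ge-e^{2\theta N}w. \tag{9}$$
We study the active points of $(f_N)$.

- **Step 1: an active point exists.** By (9) with $s=\theta$, the Hermite coefficients with $\tau\cdot\nu>2N$ have exponentially small $\ell^2$-norm. The remaining ones have norm at least $e^{-o(N)}$, so Lemma A.1(ii) applies.

- **Step 2: every active point has $E(\zeta)=1$.** Lemma A.1(i) and (9) give
$$0\le s+\tfrac14\sum_i(e^{-2s\tau_i}-1)|\zeta_i|^2\qquad(|s|\le\theta).$$
The right side vanishes at $s=0$. Its derivative there, $1-E(\zeta)$, must therefore vanish too.

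- **Step 3: activity spreads along orbits.** Write $z(\varphi)=(e^{\mathrm i\varphi\tau_i}z_i)_i$. Let $\zeta$ be active, with points $z_N$ as in the definition. On the strip $|\operatorname{Im}\varphi|<\theta$, define the holomorphic function
$$G_N(\varphi)=e^{-|z_N|^2/4}\sum_\nu e^{\mathrm i\varphi(\tau\cdot\nu-N)}\frac{\langle f_N,h_\nu\rangle z_N^\nu}{\sqrt{2^{|\nu|}\nu!}}.$$
By Cauchy–Schwarz and (9),
$$|G_N(\varphi)|\le e^{N\operatorname{Im}\varphi}\|f_N\|_{(-\operatorname{Im}\varphi)}\le e^{o(N)}.$$
For real $\varphi$ we have $|G_N(\varphi)|=|Vf_N(z_N(\varphi))|$, so $|G_N(0)|\ge e^{-o(N)}$. The two-constants theorem (B.3) gives $\max_I|G_N|\ge e^{-o(N)}$ on every fixed compact interval $I$ of positive length. Passing to a subsequence along which the maximizers converge, we find $\varphi\in I$ with $\zeta(\varphi)$ active. Thus $\zeta(\varphi)$ is active for a dense set of real $\varphi$.

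- **Step 4: positivity forbids oscillation in the tail.** Let $\zeta=q+\mathrm ip$ be active, with $\frac12\sum_it_iq_i^2>2\theta$. We claim that $p=0$. Put $q_N=\operatorname{Re}z_N$ and let $f_N^-$ be the negative part of $f_N$. From $|f_N|=f_N+2f_N^-$ and (1),
$$|Vf_N(z_N)|\le Vf_N(q_N)+2Vf_N^-(q_N).$$
For small $\delta$, the bound $f_N^-\le e^{2\theta N}w$ makes $f_N^-$ exponentially small on the ball $|y-\sqrt Nq|\le\delta\sqrt N$. Outside this ball, the Gaussian window in (1) has exponentially small $L^2$-norm, while $\|f_N\|_{(0)}\le e^{o(N)}$. Hence $Vf_N^-(q_N)$ is exponentially small, and $q$ is active. Step 2 gives $E(q)=1=E(q+\mathrm ip)$, so $p=0$.

- **Step 5: conclusion.** Fix an active $\zeta$ and put $\Phi(\varphi)=\frac12\sum_it_i(\operatorname{Re}\zeta_i(\varphi))^2$. Suppose $\Phi>2\theta$ on an interval. By Steps 3 and 4, $\operatorname{Im}\zeta(\varphi)$ then vanishes on a dense subset of that interval. This is impossible because $\zeta\ne0$. Thus $\Phi\le2\theta$ everywhere.

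  The mean value of $\Phi$ over $\mathbb R$ is
$$\tfrac14\sum_it_i|\zeta_i|^2\ge\theta_*E(\zeta)=\theta_*,$$
so $\theta\ge\theta_*/2$. If the $\tau_i$ are rationally independent, Kronecker's theorem (B.7) gives $\sup\Phi=\frac12\sum_it_i|\zeta_i|^2\ge2\theta_*$, so $\theta\ge\theta_*$. Together with (5), this proves (ii).

**Part (iii).** By (i), we may assume $\theta\le1/2$. Let
$$g_j(y)=\operatorname{Re}(y_1+\mathrm iy_2)^j\,e^{-|y|^2/2}/\sqrt{j!}.$$
Its polynomial factor is harmonic and homogeneous, so $g_j$ is a combination of $h_\nu$ with $\tau\cdot\nu=\tau_1j$. Its $L^2$-norm does not depend on $j\ge1$. By rotation invariance, $g_j/w$ is centered. Also
$$|g_j/w|\le C\max_{r\ge0}r^je^{-(1-t_1)r^2/2}/\sqrt{j!}\le C(1-t_1)^{-j/2}\le Ce^{2\theta\tau_1j}.$$
Apply Lemma A.3 with $N=\tau_1j$ and $a=2\theta$. ∎

### 5.3 Proof of Theorem 4

**Part (i).** By Theorem 2(i), we may assume $\theta\le1/2$. Let $\gamma=1+e^{-4\theta\tau_1}$. For odd $j$, put
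$$g_j(y)=h_j(\sqrt\gamma\,y_1)\,e^{-(\gamma-1)y_1^2/2}\prod_{i>1}h_0(y_i).$$
Then $g_j/w$ is odd in $y_1$, hence centered. A change of variables in (1) gives
$$Vg_j(z)=\gamma^{-(j+1)/2}\frac{z_1^j}{\sqrt{2^jj!}}\exp\Big(-\tfrac14\big(1-\tfrac1\gamma\big)z_1^2-\tfrac14|z|^2\Big).$$
By Lemma A.1(iii), $\|g_j\|_{(s)}^2\le C\big(1+\gamma(e^{-2s\tau_1}-1)\big)^{-j}$ whenever the bracket is positive. Consequently
$$\|g_j\|_{(0)}\le C,\qquad\|g_j\|_{(-1)}\le Ce^{-\tau_1j},\qquad\|g_j\|_{(2\theta)}\le Ce^{4\theta\tau_1j}.$$
Integrating $|Vg_j|^2$ over the unit ball around $\mathrm i\sqrt{2\gamma j}\,\mathbf e_1$ gives $\|g_j\|_{(0)}\ge e^{-o(j)}$.

Finally, $\gamma\tanh(2\theta\tau_1)=2-\gamma$. The diagonal of (B.1) therefore gives $|g_j|\le Ce^{2\theta\tau_1j}e^{-|y|^2/2}\le Ce^{2\theta\tau_1j}w$. Apply Lemma A.3 with $N=\tau_1j$ and $a=4\theta$.

**Part (ii): a second Hermite basis.** Let $\psi_\nu$ be the Hermite functions of the variables $y_i'=\sqrt{2t_i/t_i'}\,y_i$, normalized in $L^2(dy)$. Define $\|\cdot\|'_{(s)}$ as in Section 2, using $\psi_\nu$ and $\tau'$. Put
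$$Q_s(y)=\sum_i\frac{t_i}{t_i'}\tanh(s\tau_i')\,y_i^2,\qquad U_N(y)=\max_{0\le s\le1}e^{Q_s(y)-sN}.$$
Note that $w=Ce^{-Q_1/2}$. Mehler's formula gives, for $s>0$,
$$k=\sum_\nu e_\nu\otimes e_\nu,\quad e_\nu=Ce^{-\tau'\cdot\nu}\psi_\nu e^{Q_1},\qquad\sum_\nu e^{-2s\tau'\cdot\nu}\psi_\nu^2=C(s)e^{-2Q_s}, \tag{10}$$
where $C(s)$ is smooth and positive. It follows that
$$M(u)^2=C\sum_\nu e^{-2\tau'\cdot\nu}\Big(\int u\psi_\nu\,dy\Big)^2,\qquad|\phi(y)|\le C(s)^{1/2}\|\phi\|'_{(s)}e^{-Q_s(y)}. \tag{11}$$
By (6), for all $q\in\mathbb R^d$ and $s\in(0,1]$,
$$Q_s(q)-\tfrac12Q_1(q)\le sE(q)/\rho. \tag{12}$$
For a suitable $s$, equality holds for all $q$ on one coordinate axis.

**Part (ii): lower bound on $\kappa$.** The main step is the following claim.

*Claim. Let $u_N\ge-1$ be centered, with $\|u_N\|\le C$ and $D(u_N)\le e^{-N}$. Then every active point $\zeta=q+\mathrm ip$ of $(u_Nw)$ satisfies $E(\zeta)\ge\rho$.*

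Lemma A.2(ii) gives $M(u_N)\le e^{-N+o(N)}$. By Lemma A.4, for each fixed $A$,
$$\int_{|y|\le A\sqrt N}|u_N|/U_N\,dy\le e^{o(N)}. \tag{13}$$

- **Case $q\ne0$.** The part of (1) outside the ball $|y-\sqrt Nq|\le\delta\sqrt N$ is exponentially small. By (13), the part inside is at most $e^{o(N)}$ times the supremum of $U_Nw$ on the ball. Letting $\delta\to0$, we find $s\in[0,1]$ with $Q_s(q)-s-\frac12Q_1(q)\ge0$. As $q\neq0$, we have $s>0$. Then (12) gives $E(\zeta)\ge E(q)\ge\rho$.

- **Case $q=0$.** Suppose $E(\zeta)<\rho$. Write $z_N=q_N+\mathrm ip_N$ and $\phi=w\,e^{-|y-q_N|^2/2+\mathrm ip_N\cdot y}$. We show that $\int u_N\phi\,dy$ is exponentially small, which contradicts activity.

  The function $\phi$ is a Gaussian wave packet with bounded amplitude and center $o(\sqrt N)$. In the variables $y'$ with weights $\tau'$, its energy is $NE'+o(N)$. By Lemma A.5,
$$E'=\sum_i\frac{\tau_i't_i'}{4t_i}p_i^2\le E(\zeta)/\rho<1.$$
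Fix $b\in(E',1)$. Split $\phi=\phi^<+\phi^>$, where $\phi^<$ contains the $\psi_\nu$ with $\tau'\cdot\nu\le bN$. For small $0<s_1<s$, Lemma A.1(iv) gives
$$\|\phi^>\|'_{(s_1)}\le\exp\big(-(s-s_1)bN+(s+Cs^2)E'N+o(N)\big).$$
Choose first $s$ and then $s_1$ small. By (11), $\sup|\phi^>|\le Ce^{-\eta N}$ for some $\eta>0$.

  Let $B=\{U_N\le e^{\eta N/2}\}$. For small $\delta$ and large $A$, this set lies between the balls of radii $\delta\sqrt N$ and $A\sqrt N$ about the origin. Decompose
$$\int u_N\phi=\int u_N\phi^<+\int_Bu_N\phi^>+\int_{B^c}u_N\phi-\int_{B^c}u_N\phi^<.$$
The first term is at most $CM(u_N)e^{bN}$ by (11). The second is at most $e^{-\eta N/2+o(N)}$ by (13). The third is exponentially small by Cauchy–Schwarz, because $q_N=o(\sqrt N)$.

  For the fourth term, consider first $|y|>A\sqrt N$. There $|\phi^<|\le Ce^Nw^2$ by (11) with $s=1$, so Cauchy–Schwarz gives an exponentially small contribution for large $A$. On the rest of $B^c$, we have $Q_s(y)\le CsA^2N$. The maximizer $s$ in $U_N(y)$ is therefore at least some $s_0>0$. Using (11) with this $s$,
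$$U_N(y)|\phi^<(y)|\le Ce^{-s_0(1-b)N}.$$
Now (13) completes the proof of the claim.

Fix $a<\rho$. By the claim and Lemma A.1(ii), there is $\eta>0$ such that, for all large $N$,
$$\sum_{\tau\cdot\nu\le aN}\langle uw,h_\nu\rangle^2\le e^{-2\eta N}$$
for every centered $u\ge-1$ with $\|u\|\le R\max(1,\|T\|_{\rm op})$ and $D(u)\le e^{-N}$. Indeed, counterexamples with $\eta\to0$ would produce an active point of energy at most $a$.

This $\eta$ does not depend on $\theta$. For $\theta\le1/2$ and $P\in\mathcal P(\theta)$, Lemma A.2(iii) bounds the sum of the remaining squared coefficients by $Ce^{-2saN}$, for any $s<2\theta$. Hence $\kappa(\theta)\ge\min(\eta,2\theta a)$, and $\liminf_{\theta\to0}\kappa(\theta)/(2\theta)\ge\rho$.

**Part (ii): upper bound on $\kappa$.** Fix $\delta>0$. Choose $s$ and $q$ with equality in (12) and $E(q)=(1+\delta)\rho$. Put $\eta=\delta s/2$ and
$$u^{\rm b}(y)=e^{-A|y-\sqrt Nq|^2}/w(y)>0,\qquad c_\nu=\int u^{\rm b}\psi_\nu\,dy,\qquad u^{\rm c}=\sum_{\tau'\cdot\nu\le N}c_\nu\psi_\nu.$$
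For a large fixed $A$, Minkowski's inequality, (10) and a Gaussian integral give
$$\Big(\sum_\nu e^{-2s\tau'\cdot\nu}c_\nu^2\Big)^{1/2}\le C\int u^{\rm b}e^{-Q_s}\,dy\le Ce^{-(s+\eta)N}.$$
Thus $\sup|u^{\rm c}|\le CN^de^{-\eta N}$. By (11), also $M(u^{\rm b}-u^{\rm c})\le Ce^{-N}$.

Let $b$ be the $P_0$-mean of $u^{\rm b}-u^{\rm c}$. For every $r<1$, Lemma A.2 and log-convexity give
$$|b|\le\|(u^{\rm b}-u^{\rm c})w\|_{(-r)}\|w\|_{(r)}\le Ce^{-rN}.$$
So for large $N$, the function $u_N=u^{\rm b}-u^{\rm c}-b$ is centered and at least $-1$. It satisfies $\|u_N\|\asymp1$ and $M(u_N)\le e^{-N+o(N)}$.

It remains to bound $\|u_Nw\|_{(2\theta)}$. The generating function
$$w\sum_\nu\frac{\psi_\nu z^\nu}{\sqrt{2^{|\nu|}\nu!}}=Cw\,e^{-|y'|^2/2+z\cdot y'-z\cdot z/4}$$
is a wave packet of fixed shape. By Lemma A.1(iv), its $\|\cdot\|_{(r_0)}$-norm is at most $Ce^{C|z|^2}$ for some $r_0>0$. Cauchy's formula on $|z_i|^2=2\nu_i+1$ gives $\|w\psi_\nu\|_{(r_0)}\le Ce^{C|\nu|}$, so $\|u^{\rm c}w\|_{(r_0)}\le e^{CN}$.

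Since $\|u^{\rm c}w\|_{(0)}$ is exponentially small, log-convexity shows that $\|u^{\rm c}w\|_{(2\theta)}\le C$ for small $\theta$. Lemma A.1(iv), applied to the bump, now yields
$$\|u_Nw\|_{(2\theta)}\le Ce^{aN},\qquad a=(2\theta+C\theta^2)(1+\delta)\rho.$$
By Lemma A.3, $\kappa(\theta)\le a$. Let $\theta\to0$ and then $\delta\to0$. ∎

### 5.4 Proof of Proposition 6

For large $\omega$, let
$$f(x)=\omega^{-1}\sin(\omega x_1)e^{-|x|^2},\qquad u=\partial_{x_1}f-x_1f/\sigma_1^2,\qquad\lambda=\omega^2\Lambda(\omega\mathbf e_1).$$
Then $u$ is centered, $\sup|u|\le C$ and $\|u\|\asymp1$. The Fourier transforms of $\omega f$ and $\omega^{-1}p_0\,\partial_{x_i}u$ are bounded by $C\sum_\pm e^{-c|\xi\pm\omega\mathbf e_1|^2}$. Since $\log\Lambda$ is Lipschitz, the Fourier formulas for $\|f\|_{\mathcal H_k}$ and for (2) give
$$\|T^{-1/2}u\|^2\le\|f\|_{\mathcal H_k}^2\le C/\lambda,\qquad D(u)^2\le C\lambda.$$
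In the second bound, the unit ball contributes only $O(e^{-c\omega^2})$.

By interpolation, $c\lambda^\theta u$ defines an element of $\mathcal P(\theta)$. The number $\lambda$ is continuous in $\omega$, and it tends to zero because $|\xi|^2\Lambda$ is integrable and $\log\Lambda$ is Lipschitz. So this family matches (5) for all small $\epsilon$.

The proof of Proposition 1(ii) for the quadratic-time test applies unchanged. The Nyström statistic is never larger than the quadratic-time one. ∎

## Appendix A. Auxiliary Results

**Lemma A.1 (Phase-space estimates).**

*(i) $|Vg(z)|\le\|g\|_{(s)}\exp\big(\frac14\sum_i(e^{-2s\tau_i}-1)|z_i|^2\big)$ for all real $s$.*

*(ii) If $\sum_{\tau\cdot\nu\le aN}|\langle f_N,h_\nu\rangle|^2\ge e^{-o(N)}$, then $(f_N)$ has an active point with $E(\zeta)\le a$.*

*(iii) $\|g\|_{(s)}^2=(2\pi)^{-d}e^{-2s\sum_i\tau_i}\int_{\mathbb C^d}|Vg(z)|^2\exp\big(\frac12\sum_i(1-e^{-2s\tau_i})|z_i|^2\big)\,dz$.*

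*(iv) Fix a positive definite quadratic form $Q$. For small $s\ge0$, the wave packet $\phi(y)=e^{-Q(y-q)+\mathrm ip\cdot y}$ satisfies $\|\phi\|_{(s)}\le C\exp\big((s+Cs^2)E(q+\mathrm ip)\big)$, with $C$ independent of $s,q,p$.*

*Proof.* Part (i) is Cauchy–Schwarz applied to the series in (1).

In (ii) there are $O(N^d)$ terms, so one coefficient is at least $e^{-o(N)}$. Cauchy's formula and Stirling's formula give
$$|\langle f_N,h_\nu\rangle|\le C(1+|\nu|)^{d/4}\max_{|z_i|^2=2\nu_i}|Vf_N(z)|.$$
The maximizer has $E(z)=\tau\cdot\nu\le aN$. Rescale by $\sqrt N$ and pass to a convergent subsequence.

Part (iii) follows by integrating the series in polar coordinates. For (iv), a Gaussian integral gives $|V\phi(z)|\le Ce^{-c|z-q-\mathrm ip|^2}$. Insert this in (iii) and complete the square. ∎

**Lemma A.2 (Comparison of norms).** *Let $0<r<1$ and $0\le s<2\theta\le1$. Then $\|w\|_{(r)}<\infty$. For $u\in L^2(P_0)$ and $g=uw$:*

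*(i) $D(u)^2\le C\sum_\nu(1+|\nu|)e^{-2\tau\cdot\nu}\langle g,h_\nu\rangle^2\le C\|g\|_{(-r)}^2$;*

*(ii) if $u$ is centered, $\|g\|_{(-1)}\le CD(u)^r\|u\|^{1-r}$;*

*(iii) if $u$ is centered, $c\|g\|_{(s)}\le\|T^{-\theta}u\|\le C\|g\|_{(2\theta)}$.*

*Proof.* We have $Vw(z)=C\exp(\frac14\sum_ie^{-2\tau_i}z_i^2-\frac14|z|^2)$, so $\|w\|_{(r)}<\infty$ by Lemma A.1(iii).

(i) By density, assume that $u$ is a polynomial. Then $w\,\partial_{y_i}u=(\partial_{y_i}+t_iy_i)g$. Use (2), (3) and the recurrences (B.2).

(ii) For a polynomial $u$, let $\varphi_0$ be the characteristic function of $P_0$ and put $F(\xi)=\varphi_0(\xi)^{-1}\int e^{\mathrm i\xi\cdot x}u\,dP_0$. With the Gaussian spectral density $\hat k$ of $k$, identity (2) becomes
$$D(u)^2=\sum_i\sigma_i^{-4}\int|\partial_iF|^2\varphi_0^2\,\hat k\,d\xi,\qquad\text{while}\qquad M(u-b)^2=\int|F-b|^2\varphi_0^2\,\hat k\,d\xi.$$
The weighted mean of $F$ is real because $F(-\xi)=\overline{F(\xi)}$. The Gaussian Poincaré inequality and density therefore give, for all $u\in L^2(P_0)$,
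$$\min_{b\in\mathbb R}\|g-bw\|_{(-1)}\le CD(u). \tag{14}$$
The minimizer satisfies $|b|\le C\|u\|$. If $u$ is centered, then
$$|b|=|\langle g-bw,w\rangle|\le\|g-bw\|_{(-r)}\|w\|_{(r)}\le CD(u)^r\|u\|^{1-r}.$$
Together with (14) and $D(u)\le C\|u\|$, this proves (ii).

(iii) By (14), $T$ is injective on centered functions. For centered $u$ we have $\|T^{-1/2}u\|=\sup_v\langle u,v\rangle/D(v)$, and the numerator is unchanged when a constant is added to $v$. So (i) and (14) give
$$c\|g\|_{(r)}\le\|T^{-1/2}u\|\le C\|g\|_{(1)}.$$
Apply (B.4) to the left inequality, with $r\ge s/(2\theta)$, to get the lower bound. For the upper bound, apply (B.4) to the map $g\mapsto g-h_0\langle g,w\rangle/\langle h_0,w\rangle$. This map projects onto $w^\perp$ and is bounded for both $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$. ∎

**Lemma A.3 (Hard alternatives).** *Let $\theta\le1/2$ and $a>0$. Suppose there are centered $u_N$, with $N\to\infty$, such that*
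$$\|u_N\|=e^{o(N)},\quad\|u_Nw\|_{(-1)}\le e^{-N+o(N)},\quad\|u_Nw\|_{(2\theta)}\le Ce^{aN},\quad u_N\ge-Ce^{aN}.$$
*Then $\kappa(\theta)\le a/(a+1)$.*

*Proof.* By Lemma A.2(iii), $ce^{-aN}u_N$ defines an element of $\mathcal P(\theta)$. Its $\chi^2$-divergence is $e^{-2aN+o(N)}$. By Lemma A.2(i) and log-convexity, its KSD is at most $e^{-(a+r)N+o(N)}$ for every $r<1$. ∎

The next lemma is a regularized form of the Chebyshev–Markov bound on the mass of a positive measure by a Christoffel function (Akhiezer, 1965; see Pauwels et al., 2018, for regularized Christoffel functions). It uses the notation of Section 5.3.

**Lemma A.4 (Envelope).** *If $u_N\ge-1$ is centered and $M(u_N)\le e^{-N+o(N)}$, then (13) holds.*

*Proof.* By (10), $\pi_y(\nu)=e_\nu(y/\sqrt2)^2$ is a probability distribution on the multi-indices. Put
$$Y=2\tau'\cdot\nu,\qquad\Gamma(y)=\sum_\nu\pi_y(\nu)e^{\min(Y,N)}.$$

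- **An integral bound.** We have $\int\pi_y(\nu)\,dP_0=Ce^{-Y}$, so $\int\Gamma\,dP_0\le CN^d$. The identity $k(x,\tilde x)=k(x/\sqrt2,\tilde x/\sqrt2)^2$ gives
$$M(u)^2=\sum_{\nu,\mu}\Big(\int e_\nu(y/\sqrt2)\,e_\mu(y/\sqrt2)\,u\,dP_0\Big)^2.$$
In particular, $|\int\pi_y(\nu)u\,dP_0|\le M(u)$. As $u_N$ is centered,
$$\int\Gamma u_N\,dP_0=\sum_{Y<N}(e^Y-e^N)\int\pi_y(\nu)u_N\,dP_0\le e^{o(N)}.$$
Positivity gives $|u_N|\le2+u_N$. Hence $\int\Gamma|u_N|e^{-Q_1}dy\le e^{o(N)}$.

- **A pointwise bound.** It remains to show $\Gamma e^{-Q_1}\ge e^{-o(N)}/U_N$ for $|y|\le A\sqrt N$. Fix $s_0\in(0,1)$, and let $s$ maximize $Q_s(y)-sN$ on $[s_0,1]$. By (10),
$$e^{-Q_1(y)}\sum_\nu\pi_y(\nu)e^{(1-s)Y}=c\,C(s)e^{-Q_s(y)}.$$
Tilt $\pi_y$ by $e^{(1-s)Y}$. Differentiating the logarithm of this identity shows that, under the tilted law, $Y$ has mean $\partial_sQ_s(y)+O(1)$ and variance $O(N)$. The function $H(Y)=\min(Y,N)-(1-s)Y$ is 1-Lipschitz. Jensen's inequality therefore gives
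$$\Gamma(y)e^{-Q_1(y)}\ge\exp\big(-Q_s(y)+H(\partial_sQ_s(y))-O(\sqrt N)\big).$$
At an interior maximizer, $\partial_sQ_s=N$. At $s=1$, $\partial_sQ_s\ge N$. In both cases $H(\partial_sQ_s)=sN$. At $s=s_0$, we have $0\le\partial_sQ_s\le N$, so $H(\partial_sQ_s)\ge0=sN-s_0N$. Thus $\Gamma e^{-Q_1}\ge e^{-s_0N-O(\sqrt N)}/U_N$, and $s_0$ is arbitrary. ∎

**Lemma A.5.** *We have $\rho_i\le2\tau_it_i/(\tau_i't_i')$.*

*Proof.* Drop the index. Since $t'^2/t^2=2-t'^2$, by (6) it suffices to find $r\in(0,\tau']$ with
$$2\tanh r-t'\ge r(1-t'^2/2).$$
If $t'\le4/5$, take $r=\tau'$. The function $v\mapsto(1-v/2)\operatorname{artanh}(\sqrt v)/\sqrt v$ has nonnegative Taylor coefficients from order two on, so it is convex. It equals $1$ at $v=0$ and $0.85\log3<1$ at $v=16/25$. It is therefore at most $1$ at $v=t'^2$, as required.

If $t'>4/5$, take $r=\operatorname{artanh}(4/5)=\log3<1.1$. The difference of the two sides is at least $0.5-t'+0.55t'^2>0$. ∎

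Polylogarithmic landmark counts are familiar for Gaussian kernels (Belkin, 2018; Burt et al., 2019). We need the following uniform version for the Stein kernel.

**Lemma A.6 (Nyström residual).** *Let $m\ge C\log^dn$ with $C$ large enough. Then $\max_{i\le n}\|(I-\Pi_m)K_0(\cdot,X_i)\|_{\mathcal H_{K_0}}\le1/n$ with probability tending to one, uniformly on $\mathcal P(\theta)$.*

*Proof.* All probabilities below are uniform in $P$. By (4), with probability tending to one, every $|X_i|$ is at most $r_n=C_1\sqrt{\log n}$.

Also by (4), there are a ball $B$ about the origin and $\delta>0$ such that $P(B)\ge3/4$, and every subset of $B$ of relative volume at most $\delta$ has probability at most $1/4$. Let $L=\lceil C_2\log n\rceil$. By (B.6), for each polynomial $J$ of degree at most $L$, the set
$$\{x\in B:|J(x)|\ge C^{-L}\sup_B|J|\}$$
has probability at least $1/2$. These sets have VC dimension $O(L^d)$.

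Take $C_3$ large. With probability tending to one, the first $\lceil C_3L^d\rceil$ landmark indices are distinct, in which case these landmarks are independent draws from $P$. By (B.6) they then meet all the above sets, again with probability tending to one.

Let $f$ lie in the unit ball of $\mathcal H_{K_0}$ and vanish at the landmarks. Functions in the unit ball of $\mathcal H_k$ extend to entire functions bounded by $e^{|\operatorname{Im}z|^2/\ell^2}$, so $|f(z)|\le Ce^{C|z|^2}$. Let $J$ be the Taylor polynomial of $f$ of degree $L$. Cauchy's estimate on circles of radius $\sqrt L$ gives
$$|f(x)-J(x)|\le(C|x|/\sqrt L)^L\qquad(|x|\le\sqrt L/2).$$
Evaluating at a landmark in the set associated with $J$ yields $\sup_B|J|\le(C/\sqrt L)^L$. The growth bound in (B.6) then gives $|f(x)|\le(Cr_n/\sqrt L)^L$ for $|x|\le r_n$. This is at most $1/n$ for large $C_2$. The residual norm at $x$ is the supremum of $|f(x)|$ over all such $f$. ∎

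## Appendix B. External Results

**(B.1) Mehler's formula** (Folland, 1989). For $a>0$,
$$\sum_je^{-2aj}h_j(y)h_j(\tilde y)=\frac1{\sqrt{\pi(1-e^{-4a})}}\exp\Big(-\frac{\tanh a}2(y^2+\tilde y^2)-\frac{(y-\tilde y)^2}{2\sinh2a}\Big).$$

**(B.2) Hermite functions** (Szegő, 1975). They satisfy $\sup_{j,y}|h_j(y)|<\infty$, $(y+\partial_y)h_j=\sqrt{2j}\,h_{j-1}$ and $(y-\partial_y)h_j=\sqrt{2j+2}\,h_{j+1}$. On $[\sqrt{2j+1},\infty)$, $h_j$ is positive and decreasing.

**(B.3) Two-constants theorem** (Ransford, 1995). Let $S$ be an open horizontal strip containing $\mathbb R$, and $I\subset\mathbb R$ a compact interval of positive length. There is $\omega\in(0,1]$ such that $|G(0)|\le(\max_I|G|)^\omega(\sup_S|G|)^{1-\omega}$ for every bounded holomorphic $G$ on $S$.

**(B.4) Heinz inequality** (Kato, 1961). Let $A,B$ be positive self-adjoint operators, and let $L$ be a bounded operator with $\|BLx\|\le C\|Ax\|$ on the domain of $A$. Then $\|B^rLx\|\le C'\|A^rx\|$ for $0\le r\le1$.

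**(B.5) Central limit theorem** (Kandelaki and Sazonov, 1964). Let $\xi_{n,i}$ be centered and row-wise independent in a separable Hilbert space. Suppose the covariance of $\sum_i\xi_{n,i}$ converges in trace norm and $\sum_i\mathbb E\|\xi_{n,i}\|^4\to0$. Then the sum converges in law to the centered Gaussian with the limiting covariance.

**(B.6) Polynomials and VC classes.** Let $J$ have degree at most $L$, and let $B$ be the ball of radius $r$ about the origin.

- For measurable $A\subset B$ of positive volume, $\sup_B|J|\le(4d\operatorname{vol}B/\operatorname{vol}A)^L\sup_A|J|$ (Brudnyi and Ganzburg, 1973).
- For $|x|\ge r$, $|J(x)|\le(2|x|/r)^L\sup_B|J|$ (Chebyshev).
- For a class of VC dimension $v$ and $m\ge Cv$ independent points, all empirical frequencies are within $1/4$ of their probabilities, except with probability $e^{-cm}$ (Vapnik and Chervonenkis, 1971).

**(B.7) Kronecker's theorem.** If $\tau_1,\dots,\tau_d$ are linearly independent over $\mathbb Q$, then $\{(e^{\mathrm i\varphi\tau_i})_i:\varphi\in\mathbb R\}$ is dense in the $d$-torus.
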